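# Exactly Selective Group-Invariant Signatures from Few Transformed Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard invariant representation correlates a signal with all transformed copies of some templates and keeps the distribution of responses for each template. We ask how many templates make it exactly selective, so that no two orbits receive the same signature. For a finite group $G$ acting on $\mathbb R^d$, the known general bounds are of order $d$. We replace $d$ by the least number $\gamma$ of vectors whose orbits span the space. For $\gamma$-channel signals on an abelian group of rank $\rho$, the optimal number of templates is $\Theta(\gamma\rho)$. In particular, ten generic templates determine every grey-scale image, at any resolution, up to cyclic translation. For an arbitrary finite group, more than $(\gamma+2)\log_2(2|G|)$ generic templates suffice, while some groups need more than $(\gamma-1)\log_2(2|G|)$. The general upper bound extends to pooling over arbitrary subsets of the group.

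## 1 Introduction

An invariant representation should discard nuisance transformations and nothing else. The second requirement is called selectivity. In a convolutional layer followed by pooling, each template is one filter to store and one convolution to compute. The number of templates needed for selectivity is therefore a basic measure of the cost of invariance.

**Prior Art: Selectivity through projections.** Anselmi et al. (2013) represent a signal $x$ by the distributions of $\langle x,gt\rangle$ over $g\in G$. By the Cramér–Wold theorem, these distributions determine the orbit when all templates $t$ are used. For finitely many templates, that paper, Mroueh et al. (2015) and Anselmi et al. (2016) give approximate guarantees. Anselmi et al. (2016, Section 4.3) caution that exact selectivity cannot be expected in general from finitely many templates. They also ask how sampling the group affects the representation.

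**Prior Art: Generic separating invariants.** Building on Dym & Gortler (2022), Cahill et al. (2022, Corollary 13) proved that the largest responses to $2d$ generic templates separate the orbits of any finite group. Their Problem 15(b) asks, for max pooling, how many templates a given group needs. Any continuous pooling that keeps one number per template needs at least $d$ templates, by invariance of domain. Balan & Tsoukanis (2023a,b) keep several sorted responses per template and show that injectivity implies bi-Lipschitz stability. Their general template counts are still of order $d$. We know of no general bound of smaller order, even when all responses are kept.

**Prior Art: Unlabeled measurements.** A vector is determined by an unordered list of $2d$ generic linear measurements (Unnikrishnan et al., 2018). That result does not apply here, because the measurement vectors $gt$ are tied together by the group.

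**Motivating Problems.** We address two questions for finite groups.

***Problem 1: (Few templates)*** *How many templates are needed for the response distributions to separate every pair of orbits? Must this number grow with the size of the signal?*

***Problem 2: (Few transformations)*** *Does exact selectivity survive when each template is stored under only some of the transformations?*

**Contributions.**

1. For every finite group, more than $(\gamma+2)\log_2(2|G|)$ generic templates are selective. For functions on a group, this reduces the count from order $|G|$ to order $\log|G|$.
2. For every abelian group of rank $\rho\ge1$, more than $3\gamma(\rho+1)$ generic templates are selective, whatever the order of the group.
3. We prove lower bounds for arbitrary templates. The first result is optimal in the worst case, including its leading constant as $\gamma\to\infty$. The second is optimal up to an absolute constant for $\gamma$-channel signals on every abelian group.
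4. We answer Problem 2 by a sufficient condition that involves only the total number of stored transformed templates.

**Organization.** Section 2 treats general finite groups. Section 3 treats abelian groups and gives the lower bounds. Section 4 covers partial pooling and stability. All proofs are in Section 6.

## 2 Selective Signatures: When $G$ is any finite group

**Premise:** A group $G$ of order $N$ acts orthogonally on $V=\mathbb R^d$, with $d\ge1$. The templates are $t=(t_1,\dots,t_K)\in V^K$. A property holds for *generic* templates if it holds outside the zero set of a nonzero polynomial in $t$. It then holds almost surely for independent standard Gaussian templates.

**Definition 2.1** (*Selective Signature*). Let $S_k(x)$ be the list $(\langle x,gt_k\rangle)_{g\in G}$ sorted in increasing order, and let $S=(S_1,\dots,S_K)$. The templates are *selective* if, for all $x,y\in V$, the equality $S(x)=S(y)$ implies $y\in Gx$. Write $K^*(G,V)$ for the least number of selective templates.

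The signature is invariant. The list $S_k(x)$ carries the same information as the distribution of responses and, by Newton's identities, as its first $N$ moments.

**Definition 2.2** (*Spanning Number*). The spanning number $\gamma$ of $V$ is the least number of vectors whose orbits together span $V$.

Let $V_\gamma$ be the space of $\gamma$-channel signals $x:G\to\mathbb R^\gamma$, with $(hx)(g)=x(h^{-1}g)$. It has dimension $\gamma N$ and spanning number $\gamma$. We always have $K^*\ge\gamma$, since a signal orthogonal to all transformed templates has the signature of $0$.

If template $k$ confuses two orbits, their points can be paired so that all differences are orthogonal to $t_k$. The first lemma says that, for generic templates, such differences span little of any invariant subspace.

**Lemma 2.3** (Few Orthogonal Differences). *Generic templates have the following property. For all $x,y\in V$ and every invariant subspace $U\subseteq V$, the spaces*
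$$W_k=\operatorname{span}\big(\{gx-hy:g,h\in G\}\cap U\cap t_k^\perp\big)$$
*satisfy $\sum_k\dim W_k\le(\gamma+2)\dim U$.*

The proof uses the dimension count familiar from phase retrieval (Balan et al., 2006). The lemma alone does not give selectivity, because the differences of a pairing may span very few dimensions. We use entropy to control that case.

Fix $x,y$ and list their orbits, with repetitions, as $2N$ points $p_1,\dots,p_{2N}$. For a subspace $E\subseteq V$ put
$$n_E(a)=\#\{b:p_a-p_b\in E\},\qquad \Phi(E)=\frac1{2N}\sum_{a=1}^{2N}\log_2n_E(a).$$

**Lemma 2.4** (Entropy Flag).

*(a) If $E\subseteq F$ and there are $\mu$ disjoint index pairs $\{a,b\}$ with $p_a-p_b\in F\setminus E$, then $\Phi(F)-\Phi(E)\ge\mu/N$.*

*(b) There are invariant subspaces $0=U_0\subsetneq\dots\subsetneq U_\ell=V$ and numbers $s_1\ge\dots\ge s_\ell\ge0$ such that every subspace $F\supseteq U_{i-1}$ satisfies*
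$$\Phi(F)-\Phi(U_{i-1})\le s_i(\dim F-\dim U_{i-1}),$$
*with equality for $F=U_i$.*

Part (b) applies the filtration of Harder & Narasimhan (1975) to entropy. Alon et al. (2025) similarly play genericity against a logarithmic counting bound, for unit distances in typical norms.

**Theorem 2.5** (Logarithmically Many Templates). *If $K>(\gamma+2)\log_2(2N)$, then $K$ generic templates are selective.*

Thus separating all orbits costs at most a logarithmic factor more than spanning the space.

## 3 Dimension-Free Selective Signatures: When $G$ is abelian

In this section $G$ is abelian and nontrivial. Its *rank* $\rho$ is its least number of generators. Cyclic shifts of a sequence form a group of rank one, and cyclic shifts of an image form a group of rank at most two.

### 3.1 Generic Templates Determine Low-Order Moments

For fixed pairings, the confused pairs $(x,y)$ solve a linear system. We treat the entries of the templates as indeterminates, so that solutions become polynomial maps of $t$ with rational coefficients.

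**Lemma 3.1** (Few Polynomial Relations). *Let $M$ be a finite-dimensional real space of polynomial maps $V^K\to V$, closed under the action of $G$ on values. Suppose each character occurs at most $m$ times in $M\otimes\mathbb C$. Put*
$$Z_k=\{w\in M:\langle w(t),t_k\rangle=0\text{ for all }t\}.$$
*Then $\sum_k\dim(Z_k\cap U)\le m\gamma\dim U$ for every invariant subspace $U\subseteq M$.*

**Lemma 3.2** (Low-Order Tensors Survive). *Let $Z_1,\dots,Z_K$ be subspaces of a finite-dimensional real representation $M$. Suppose $\sum_k\dim(Z_k\cap U)\le c\dim U$ for every invariant subspace $U$. If a nonzero invariant tensor $q\in M^{\otimes j}$ maps to zero in every $(M/Z_k)^{\otimes j}$, then $K\le cj$.*

Lemma 3.2 is a form of the tensor product theorem for filtered spaces of Faltings & Wüstholz (1994). We prove it by the scaling method of Forster (2002) and Bennett et al. (2008).

**Lemma 3.3** (Rational Signals). *Let $x,y:G\to\mathbb Q^b$. If $\sum_g(gx)^{\otimes j}=\sum_g(gy)^{\otimes j}$ for $1\le j\le3\rho+3$, then $y\in Gx$.*

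We do not claim Lemma 3.3 as new. For one channel, the cyclic case is due to Grünbaum & Moore (1995), and the order $3\rho+3$ is, to our knowledge, due to Casper & Orozco. We include a proof for several channels.

Lemma 3.3 is false for real signals. It suffices here because the solution space of the linear system has a basis with rational coefficients. The conclusion below holds for *all real* signals, including those with vanishing Fourier coefficients.

**Theorem 3.4** (Dimension-Free Selectivity). *Let $G$ be abelian of rank $\rho\ge1$, and let $V$ have spanning number $\gamma$. If $K>3\gamma(\rho+1)$, then $K$ generic templates are selective.*

| Signals | Group | $2d$ bound | This paper |
|---|---|---|---|
| Sequences of length $n$ | cyclic shifts | $2n$ | $7$ |
| $n\times n$ grey-scale images | cyclic shifts | $2n^2$ | $10$ |
| $n\times n$ three-channel images | cyclic shifts | $6n^2$ | $28$ |
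| $n\times n$ grey-scale images | cyclic shifts, quarter turns, flips | $2n^2$ | $\lfloor6\log_2n\rfloor+13$ |
| Functions on a group of order $N$ | left translations | $2N$ | $\lfloor3\log_2N\rfloor+4$ |

*Table 1: Numbers of generic templates that guarantee selectivity.*

### 3.2 The Bounds Are of Optimal Order

**Theorem 3.5** (Lower Bounds). *Let $G$ be abelian of rank $\rho$.*

*(a) If $\rho\ge2$, then $K^*(G,V_\gamma)>(\gamma-1)(\rho+1)$.*

*(b) If $\rho\ge8$, then $K^*(G,V_\gamma)>\gamma\lfloor(\rho+1)/3\rfloor$.*

The proof hides a parity across several blocks and makes each template blind to one block. It adapts the switching configurations of discrete tomography (see Matoušek et al., 2008).

**Answer to Problem 1.** Together with $K^*\ge\gamma$, Theorems 3.4 and 3.5 give, for every nontrivial finite abelian group,
$$\gamma\rho/7\ \le\ K^*(G,V_\gamma)\ \le\ 3\gamma(\rho+1)+1.$$
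For $G=\mathbb Z_2^\rho$ we have $\rho+1=\log_2(2N)$. So when $N\ge4$ is a power of two, the largest $K^*$ over groups of order $N$ and representations of spanning number $\gamma$ lies between
$$(\gamma-1)\log_2(2N)\quad\text{and}\quad(\gamma+2)\log_2(2N)+1.$$
Part (b) shows that the logarithm is also necessary when $\gamma=1$.

## 4 Partially Pooled Signatures: When only some transformed templates are stored

Suppose template $k$ is available only under the transformations in a nonempty *window* $G_k\subseteq G$. Let $\widehat S_k(x)$ be the sorted list $(\langle x,gt_k\rangle)_{g\in G_k}$. The windows are arbitrary and may differ between templates. The signature $\widehat S$ is invariant under every $h$ with $hG_k=G_k$ for all $k$, but need not be invariant under all of $G$.

**Theorem 4.1** (Selectivity from Windows). *Let $G$ be any finite group. If*
$$\sum_{k=1}^K|G_k|>(\gamma+2)N\log_2(2N),$$
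*then, for generic templates, $\widehat S(x)=\widehat S(y)$ implies $y\in Gx$.*

On $V_\gamma$, at least $\gamma N$ stored vectors are needed just to span the space. The condition is within a factor $3\log_2(2N)$ of this, for every pattern of windows.

Write $\operatorname{dist}(x,y)=\min_g\|x-gy\|$.

**Theorem 4.2** (Stability). *If $\widehat S(x)=\widehat S(y)$ always implies $y\in Gx$, then there is $a>0$ with $\|\widehat S(x)-\widehat S(y)\|\ge a\operatorname{dist}(x,y)$ for all $x,y$. For full windows we also have*
$$\|S(x)-S(y)\|\le\Big(N\sum_k\|t_k\|^2\Big)^{1/2}\operatorname{dist}(x,y).$$

For full windows, this implication is due to Balan & Tsoukanis (2023a).

**Computation and Universality.** For grey-scale images with $N$ pixels, ten FFT convolutions and ten sorts give a bi-Lipschitz translation invariant in $O(N\log N)$ arithmetic operations and comparisons. Evaluating $2N$ max filters by FFT takes order $N^2\log N$. By the Stone–Weierstrass theorem, polynomials in the pooled moments of these ten fixed filters approximate every continuous translation-invariant function uniformly on compact sets.

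**Kernel Signatures.** On unit-norm inputs, $\exp(-\|x-gt_k\|^2)$ is a strictly increasing function of $\langle x,gt_k\rangle$. Our template counts therefore also suffice for the Gaussian kernel signatures of Pal & Savvides (2015), when the whole response distribution is kept.

## 5 Conclusion

The number of templates needed for exact selectivity is controlled by the spanning number. The additional factor is of the order of the rank for signals on an abelian group, and of order $\log|G|$ in the worst case over finite groups. Our results concern finite groups and templates of unrestricted support. The signature still contains at least $d$ numbers, and we do not estimate the constant $a$ in Theorem 4.2.

## References

- N. Alon, M. Bucić, L. Sauermann. Unit and distinct distances in typical norms. *Geom. Funct. Anal.*, 2025.
- F. Anselmi, J. Leibo, L. Rosasco, J. Mutch, A. Tacchetti, T. Poggio. Unsupervised learning of invariant representations in hierarchical architectures. arXiv:1311.4158, 2013.
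- F. Anselmi, L. Rosasco, T. Poggio. On invariance and selectivity in representation learning. *Inf. Inference*, 2016. arXiv:1503.05938.
- R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 2006.
- R. Balan, E. Tsoukanis. G-invariant representations using coorbits: bi-Lipschitz properties. arXiv:2308.11784, 2023a.
- R. Balan, E. Tsoukanis. G-invariant representations using coorbits: injectivity properties. Preprint, 2023b.
- J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 2008.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.
- W. R. Casper, B. Orozco. Reconstructing rational functions on finite abelian groups with higher autocorrelations. Preprint.
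- M. Domokos, E. Szabó. Helly dimension of algebraic groups. *J. London Math. Soc.*, 2011.
- N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. Preprint, 2022.
- G. Faltings, G. Wüstholz. Diophantine approximations on projective spaces. *Invent. Math.*, 1994.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- F. A. Grünbaum, C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst. A*, 1995.
- G. Harder, M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. *Math. Ann.*, 1975.
- J. Matoušek, A. Přívětivý, P. Škovroň. How many points can be reconstructed from k projections? *SIAM J. Discrete Math.*, 2008.
- Y. Mroueh, S. Voinea, T. Poggio. Learning with group invariant features: a kernel perspective. arXiv:1506.02544, 2015.
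- D. Pal, M. Savvides. Unitary-group invariant kernels and features from transformed unlabeled data. arXiv:1511.05943, 2015.
- J. Unnikrishnan, S. Haghighatshoar, M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory*, 2018.

## 6 Supplementary Material

We use three standard facts about semialgebraic sets (Bochnak et al., 1998):

- Projection does not increase dimension.
- A set whose projection has dimension at most $a$, with fibres of dimension at most $b$, has dimension at most $a+b$.
- A set of less than full dimension lies in the zero set of a nonzero polynomial.

For every finite-dimensional real representation $U$,
$$\dim\operatorname{Hom}_G(U,V)=\dim\operatorname{Hom}_G(V,U)\le\gamma\dim U.\tag{1}$$
The equality follows by taking adjoints for invariant inner products. The inequality holds because an equivariant map on $V$ is determined by its values on $\gamma$ vectors.

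A function $\psi$ of subspaces is *supermodular* if $\psi(E+F)+\psi(E\cap F)\ge\psi(E)+\psi(F)$. If such a function attains its maximum, the sum of two maximizers is a maximizer. It therefore has a unique largest maximizer, which is invariant whenever $\psi$ is $G$-invariant.

### 6.1 Proof of Lemma 2.3

The invariant subspaces of $V$ fall into finitely many isomorphism classes. Fix a representative $U'$ of one class, with dimension $D$. By (1),
$$\Omega=\operatorname{Hom}_G(U',V)\times U'\times U'$$
has dimension at most $(\gamma+2)D$.

Suppose the inequality fails for $t,x,y,U$, and let $f:U'\to U$ be an equivariant isomorphism. The orthogonal projection onto $U$ is equivariant. Write the projections of $x,y$ as $f(u),f(v)$. A difference $gx-hy$ that lies in $U$ equals its own projection, which is $f(gu-hv)$.

So there are integers $r_k\le d$ with $\sum_kr_k>(\gamma+2)D$, and group elements $g_{ki},h_{ki}$ for $i\le r_k$, with the following property:

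> For each $k$, the $r_k$ vectors $f(g_{ki}u-h_{ki}v)$ are linearly independent and orthogonal to $t_k$.

Fix these discrete data. The set of $((f,u,v),t)\in\Omega\times V^K$ with this property is semialgebraic. Its nonempty fibres over $\Omega$ have dimension $Kd-\sum_kr_k$. Its dimension is therefore less than $Kd$, and so is that of its projection to $V^K$. There are finitely many choices of the discrete data. ∎

### 6.2 Proof of Lemma 2.4

(a) Every index satisfies $n_F(a)\ge n_E(a)$. For each of the given pairs, the classes of $a$ and $b$ modulo $E$ are disjoint and lie in one class modulo $F$. Hence
$$n_F(a)n_F(b)\ge\big(n_E(a)+n_E(b)\big)^2\ge4\,n_E(a)n_E(b).$$
Each pair contributes at least $2$ to $2N(\Phi(F)-\Phi(E))$.

(b) Let $X=p_a$ for a uniformly random index $a$. Then $\Phi(E)=\log_2(2N)-H(X\bmod E)$, where $H$ is Shannon entropy in bits.

The variables $X\bmod E$ and $X\bmod F$ jointly determine $X\bmod(E\cap F)$, and each of them determines $X\bmod(E+F)$. Submodularity of entropy therefore shows that $\Phi$ is supermodular. It is also nondecreasing and $G$-invariant, and it takes finitely many values.

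Given an invariant $U_{i-1}\ne V$, set
$$s_i=\max_{F\supsetneq U_{i-1}}\frac{\Phi(F)-\Phi(U_{i-1})}{\dim F-\dim U_{i-1}}\ge0.$$
On subspaces containing $U_{i-1}$, the function
$$\psi_i(F)=\Phi(F)-\Phi(U_{i-1})-s_i(\dim F-\dim U_{i-1})$$
is supermodular and $G$-invariant, with maximum $0$. Let $U_i$ be its largest maximizer. It is invariant and strictly contains $U_{i-1}$. Finally, $\psi_i(U_{i+1})\le0=\psi_i(U_i)$ gives $s_{i+1}\le s_i$. ∎

### 6.3 Proof of Theorems 2.5 and 4.1

Theorem 2.5 is the case $G_k=G$ of Theorem 4.1. Take templates as in Lemma 2.3, and suppose $\widehat S(x)=\widehat S(y)$ with $y\notin Gx$. There are permutations $\sigma_k$ of $G_k$ such that
$$\langle g^{-1}x-\sigma_k(g)^{-1}y,\ t_k\rangle=0\qquad(g\in G_k,\ 1\le k\le K).\tag{2}$$
For each $k$, this gives $|G_k|$ disjoint index pairs. Their differences are nonzero because the two orbits are disjoint.

Take the flag of Lemma 2.4. Among the differences for template $k$, let $\mu_{ki}$ count those in $U_i\setminus U_{i-1}$, and let $W_{ki}$ be the span of those in $U_i$. Put $r_{ki}=\dim W_{ki}$, so that $r_{k0}=0$.

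Since $W_{k,i-1}\subseteq W_{ki}\cap U_{i-1}$, the space $F=U_{i-1}+W_{ki}$ satisfies
$$\dim F-\dim U_{i-1}\le r_{ki}-r_{k,i-1}.$$
The two parts of Lemma 2.4 now give
$$\frac{\mu_{ki}}N\le\Phi(F)-\Phi(U_{i-1})\le s_i(r_{ki}-r_{k,i-1}).$$

Sum over $k$ and $i$, and put $s_{\ell+1}=0$. Summation by parts and Lemma 2.3 yield
$$\begin{aligned}
\frac1N\sum_k|G_k|&\le\sum_{i=1}^\ell(s_i-s_{i+1})\sum_kr_{ki}\\
&\le(\gamma+2)\sum_{i=1}^\ell(s_i-s_{i+1})\dim U_i\\
&=(\gamma+2)\sum_{i=1}^\ell s_i(\dim U_i-\dim U_{i-1})\\
&=(\gamma+2)\big(\Phi(V)-\Phi(0)\big)\le(\gamma+2)\log_2(2N).
\end{aligned}$$
This contradicts the hypothesis. ∎

### 6.4 Proof of Lemma 3.1

Evaluation at $t$ is an equivariant map $e_t:U\to V$. Let $r_k$ be the maximum over $t$ of $\dim e_t(Z_k\cap U)$. These maxima are attained simultaneously on a nonempty Zariski-open set of $t$.

Over that set, the graph $\{(e_t,t)\}$ has dimension $Kd$. It is contained in the set of $(f,t)\in\operatorname{Hom}_G(U,V)\times V^K$ such that, for all $k$,
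$$\dim f(Z_k\cap U)=r_k\quad\text{and}\quad t_k\perp f(Z_k\cap U).$$
By (1), the latter set has dimension at most $\gamma\dim U+Kd-\sum_kr_k$. Therefore
$$\sum_kr_k\le\gamma\dim U.$$

It remains to show that $\dim(Z_k\cap U)\le mr_k$. Each character eigenspace of $M\otimes\mathbb C$ is a space of polynomial maps of dimension at most $m$. Joint evaluation at some $m$ real points is injective on it, because any nonzero kernel can be reduced by evaluating at one more point.

Injectivity is a Zariski-open condition on the $m$ points, so one choice works for all characters. Evaluation respects the character decomposition, so this joint evaluation is injective on $M$. Its restriction to $Z_k\cap U$ has rank at most $mr_k$. ∎

### 6.5 Proof of Lemma 3.2

**Step 1: From invariant subspaces to all subspaces.** List the $KN$ subspaces $gZ_k$ as $Y_1,\dots,Y_{KN}$. The function
$$U\mapsto\sum_l\dim(Y_l\cap U)-cN\dim U$$
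is supermodular and $G$-invariant. Its largest maximizer is invariant, so by hypothesis its maximum is at most $0$. Thus
$$\sum_l\dim(Y_l\cap U)\le cN\dim U\quad\text{for every subspace }U.\tag{3}$$

**Step 2: A balanced inner product.** Fix $c'>cN$. Identify $M$ with $\mathbb R^D$, and let the columns of $B_l$ be a basis of $Y_l$. For symmetric matrices $0\prec A\preceq I$, define
$$J(A)=\sum_l\log\det(B_l^TAB_l)-c'\log\det A,$$
where an empty determinant equals $1$. We claim that $J(A)\to\infty$ as $\det A\to0$.

Take any sequence with $\det A\to0$. Write its eigenvalues as $e^{-\lambda_i}$, with $\lambda_1\ge\dots\ge\lambda_D\ge\lambda_{D+1}:=0$. Pass to a subsequence along which the orthonormal eigenbases converge, to $v_1,\dots,v_D$. Put
$$E_i=\operatorname{span}(v_1,\dots,v_i),\qquad I_l=\{i:Y_l\cap E_i\ne Y_l\cap E_{i-1}\}.$$

The space $Y_l$ has a basis with one vector in $E_i\setminus E_{i-1}$ for each $i\in I_l$. By triangularity, the minor of $B_l$ with rows $I_l$, in the limiting basis, is nonzero. The corresponding minors along the subsequence are eventually bounded away from zero. The Cauchy–Binet formula then gives
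$$\log\det(B_l^TAB_l)\ge-\sum_{i\in I_l}\lambda_i-O(1).$$
By (3),
$$\sum_l\sum_{i\in I_l}\lambda_i=\sum_i(\lambda_i-\lambda_{i+1})\sum_l\dim(Y_l\cap E_i)\le cN\sum_i\lambda_i.$$
Hence $J(A)\ge(c'-cN)\sum_i\lambda_i-O(1)\to\infty$, which proves the claim.

So $J$ has a minimizer $A$. Give $M$ the inner product defined by $A$, and let $P_l$ be the orthogonal projection onto $Y_l$. In orthonormal coordinates for this inner product, the form $I-\varepsilon vv^T$ is feasible for small $\varepsilon\ge0$. The derivative of $J$ at $\varepsilon=0$ is
$$c'\|v\|^2-\sum_l\|P_lv\|^2,$$
and it must be nonnegative. Thus $\sum_lP_l\preceq c'I$.

**Step 3: The tensor.** Since $q$ is invariant, it maps to zero in every $(M/Y_l)^{\otimes j}$. Equivalently, $(I-P_l)^{\otimes j}q=0$. Let $P_l^{(i)}$ denote $P_l$ acting on the $i$-th factor. For fixed $l$ these projections commute, so
$$\|q\|^2=\big\langle q,\big(I-(I-P_l)^{\otimes j}\big)q\big\rangle\le\sum_{i=1}^j\langle q,P_l^{(i)}q\rangle.$$
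Summing over $l$ gives $KN\le jc'$. Let $c'$ decrease to $cN$. ∎

### 6.6 Proof of Lemma 3.3

Put $\hat x(\chi)=\sum_gx(g)\overline{\chi(g)}$. Taking the Fourier transform in each factor of the hypothesis gives
$$\hat x(\chi_1)\otimes\dots\otimes\hat x(\chi_j)=\hat y(\chi_1)\otimes\dots\otimes\hat y(\chi_j)$$
whenever $\chi_1\cdots\chi_j=1$ and $j\le3\rho+3$.

For $j=2$ this reads $\hat x(\chi)\hat x(\chi)^*=\hat y(\chi)\hat y(\chi)^*$. So $\hat x$ and $\hat y$ have the same support $\Sigma$, and
$$\hat y(\chi)=\zeta(\chi)\hat x(\chi),\qquad|\zeta(\chi)|=1\qquad(\chi\in\Sigma).\tag{4}$$
Consequently,
$$\prod_{i=1}^j\zeta(\chi_i)=1\quad\text{if }\chi_i\in\Sigma,\ \prod_{i=1}^j\chi_i=1,\ j\le3\rho+3.\tag{5}$$
In particular, $\zeta(\chi^{-1})=\zeta(\chi)^{-1}$.

**Step 1: One character.** Let $\chi\in\Sigma$ have order $n$. For each unit $a$ of $\mathbb Z_n$, the vector $\hat x(\chi^a)$ is a Galois conjugate of $\hat x(\chi)$, because $x$ is rational. Hence $\chi^a\in\Sigma$.

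Every element of $2\mathbb Z_n$ is a sum of two units. Indeed, this is immediate modulo each prime power, and the Chinese remainder theorem combines the choices. It follows that every $c\in\mathbb Z_n$ is a sum of at most three units $a_i$. Define
$$\varphi(c)=\prod_i\zeta(\chi^{a_i}).$$
By (5) with at most six factors, this does not depend on the chosen sum, and $\varphi(0)=1$.

At least one of $c$ and $c+1$ lies in $2\mathbb Z_n$. The relation $c+1-(c+1)=0$ can therefore be written with at most six units, and (5) gives $\varphi(c+1)=\varphi(c)\zeta(\chi)$. So $\varphi(c)=\zeta(\chi)^c$ for every integer $c$, and $\zeta(\chi)^n=1$.

**Step 2: Any $\rho+1$ characters.** Let $\chi_0,\dots,\chi_\rho\in\Sigma$, and suppose $\prod_i\chi_i^{c_i}=1$. Write each $c_i$ as a sum of at most three units modulo the order of $\chi_i$. Step 1 and (5) give $\prod_i\zeta(\chi_i)^{c_i}=1$.

Thus $\chi_i\mapsto\zeta(\chi_i)$ defines a character of the subgroup that the $\chi_i$ generate. By duality, this character is evaluation at an element of $G$. So any $\rho+1$ of the cosets
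$$C_\chi=\{g:\chi(g)=\zeta(\chi)\},\qquad\chi\in\Sigma,$$
have a common point.

**Step 3: All characters.** We use the Helly property of abelian groups (see Domokos & Szabó, 2011), whose proof is short. Each $C_\chi$ is the product of its projections $C_{\chi,p}$ to the Sylow subgroups. It is enough to find a common point for each prime $p$.

The restrictions of the characters in $\Sigma$ to the Sylow $p$-subgroup generate a $p$-group of rank at most $\rho$. By the Burnside basis theorem, at most $\rho$ of these restrictions generate it. The corresponding cosets intersect in a single coset of the common kernel of all the restrictions. By Step 2 this coset meets every $C_{\chi,p}$, so it is contained in each of them.

Hence some $g$ satisfies $\hat y(\chi)=\chi(g)\hat x(\chi)$ for all $\chi$, and $y$ is a translate of $x$. ∎

### 6.7 Proof of Theorem 3.4

**Step 1: Reduction to $V_\gamma$.** Let the orbits of $v_1,\dots,v_\gamma$ span $V$. The map $\iota:V\to V_\gamma$ given by $(\iota x)(g)=(\langle x,gv_i\rangle)_{i\le\gamma}$ is injective and equivariant. It satisfies $\langle\iota x,gt\rangle=\langle x,g\iota^*t\rangle$.

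So $\iota^*$ sends selective templates for $V_\gamma$ to selective templates for $V$. Since $\iota^*$ is linear and onto, the image of a generic set contains a generic set. We may therefore assume $V=V_\gamma$, on which $G$ acts by permutation matrices.

**Step 2: Solutions over $\mathbb Q(t)$.** Fix permutations $\sigma_1,\dots,\sigma_K$ of $G$. Regard (2), with full windows, as a linear system in $(x,y)$ over the field $\mathbb Q(t)$ of rational functions in the template entries. We claim that every solution satisfies $y\in Gx$.

After clearing a common denominator, $x$ and $y$ are polynomial maps $V^K\to V$ with rational coefficients. By listing their coefficients, we may also view them as signals $G\to\mathbb Q^b$ for some $b$.

Let $M$ be the real span of all the maps $gx$ and $gy$, and define $Z_k$ as in Lemma 3.1. Put
$$q_j=\sum_g(gx)^{\otimes j}-\sum_g(gy)^{\otimes j}\in M^{\otimes j}.$$
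This tensor is invariant. By (2), the two orbits agree as multisets modulo $Z_k$. Hence $q_j$ maps to zero in each $(M/Z_k)^{\otimes j}$.

Each character eigenspace of $M\otimes\mathbb C$ is spanned by the corresponding components of $x$ and $y$. So Lemma 3.1 applies with $m=2$. Since $K>4\gamma$, Lemma 3.2 gives $q_2=0$.

As in (4), $q_2=0$ makes the components of $x$ and $y$ in each eigenspace constant multiples of each other. Lemma 3.1 now applies with $m=1$. Since $K>\gamma(3\rho+3)$, Lemma 3.2 gives $q_j=0$ for all $j\le3\rho+3$. Lemma 3.3 proves the claim.

**Step 3: Specialization.** A vector space over an infinite field is not a finite union of proper subspaces. So there is a single $g$ such that $y=gx$ for all solutions over $\mathbb Q(t)$.

Choose a nonzero minor $\Delta(t)$ of the system of largest possible size. Cramer's rule gives a basis of the solution space with entries in $\mathbb Q[t,1/\Delta]$, equal to the standard basis on the free coordinates. At any real $t$ with $\Delta(t)\ne0$, the system has the same rank, and this basis specializes to a basis of the real solution space. Thus every real solution satisfies $y=gx$.

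There are finitely many tuples $(\sigma_1,\dots,\sigma_K)$. The templates are selective whenever the product of the corresponding minors is nonzero. ∎

### 6.8 Proof of Theorem 3.5

We write the groups additively. For some prime $p$, the group $G$ maps onto $\mathbb Z_p^\rho$.

**Step 1: Blocks.** Let $H=\mathbb Z_p^e$, and let $\alpha:H\to\mathbb Z_p$ be the first coordinate. Say that $H$ *hides $\alpha$ from $b$ templates* if, for any $b$ templates $H\to\mathbb R^\gamma$, there is a signal $u:H\to\mathbb R^\gamma$ with two properties:

1. Every translation fixing $u$ lies in $\ker\alpha$.
2. For each of the templates $t$, the response $h\mapsto\langle u,ht\rangle$ has the same distribution on every fibre of $\alpha$.

*The group $\mathbb Z_p$ hides $\alpha$ from $\gamma-1$ templates.* The response map sends mean-zero signals with $\gamma$ channels to mean-zero signals with $\gamma-1$ channels. It therefore has a nonzero kernel element $u$. This $u$ is nonconstant, so its stabilizer is trivial.

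*The group $\mathbb Z_p^3$ hides $\alpha$ from $\gamma$ templates.* Let $L$ be the space of $\gamma$-channel signals with mean zero on every fibre of $\alpha$. The response map $T$ commutes with translations, so it maps $L$ to $L$.

Suppose $T$ is invertible on $L$. Define $f(a,\cdot,\cdot)+2/p^2$ to be the indicator of $\{(0,0),(1,0)\}$ for $a=0$, and of $\{(0,0),(0,1)\}$ for $a\ne0$. Choose $u\in L$ with $Tu=(f,\dots,f)$. Property 2 is clear. Property 1 holds because a translation fixing $u$ fixes $f$, and the two sets are not translates of each other.

Otherwise, the kernel of $T$ in $L$ is a nonzero invariant subspace. It contains a nonzero signal $\operatorname{Re}(v\chi)$, where $v\in\mathbb C^\gamma$ and $\chi$ is a character that is nontrivial on $\ker\alpha$. Put $\chi'=\chi\exp(2\pi i\alpha/p)$, and note that $\chi'\notin\{\chi,\bar\chi\}$. Let
$$u=\operatorname{Re}(v\chi)+(\operatorname{Re}\chi',0,\dots,0).$$
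A translation fixing $u$ lies in $\ker\chi\cap\ker\chi'\subseteq\ker\alpha$. Each response has the form $\operatorname{Re}(c\chi')$, and $\chi'$ is uniform on the $p$-th roots of unity on every fibre. So both properties hold.

**Step 2: Parity.** Suppose $H$ hides $\alpha$ from $b$ templates. Let $j\ge3$ satisfy $ej-1\le\rho$. Then there is a surjective homomorphism
$$\pi=(\pi_1,\dots,\pi_j):G\to\Big\{h\in H^j:\sum_i\alpha(h_i)=0\Big\}\cong\mathbb Z_p^{ej-1}.$$
We show that no family of at most $bj$ templates on $G$ is selective.

Divide the templates into $j$ classes of size at most $b$. Push the templates of class $i$ to $H$ by summing over the fibres of $\pi_i$, and choose $u_i$ for them as in Step 1. Pick $z_1\in H$ with $\alpha(z_1)=1$, and put $z_i=0$ for $i>1$. Define
$$x(g)=\sum_iu_i(\pi_ig),\qquad y(g)=\sum_iu_i(\pi_ig+z_i).$$

*The signatures agree.* Fix a template, and let $f_l$ be the response of $u_l$ to its pushforward under $\pi_l$. The response distributions of $x$ and $y$ are those of $\sum_lf_l(h_l)$, with $h$ uniform subject to $\sum_l\alpha(h_l)=0$ and $\sum_l\alpha(h_l)=1$, respectively.

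Let the template belong to class $i$. In both cases, the coordinates $h_l$ with $l\ne i$ are independent and uniform. Given these coordinates, $h_i$ is uniform on a fibre of $\alpha$. By property 2, the two distributions coincide.

*The orbits differ.* Suppose $y=x(\cdot+g)$. Then $\sum_iw_i\circ\pi_i=0$, where
$$w_i=u_i(\cdot+\pi_ig)-u_i(\cdot+z_i)$$
has mean zero. Since $j\ge3$, the maps $\pi_i$ are pairwise independent and uniform under the uniform measure on $G$. The summands are therefore orthogonal, and every $w_i$ vanishes. Property 1 gives $\alpha(\pi_ig)=\alpha(z_i)$ for all $i$. Summing over $i$ gives $0=1$ in $\mathbb Z_p$, a contradiction.

For (a), take $(e,b,j)=(1,\gamma-1,\rho+1)$. For (b), take $(e,b,j)=(3,\gamma,\lfloor(\rho+1)/3\rfloor)$. ∎

### 6.9 Proof of Theorem 4.2

For a tuple $\sigma$ of permutations of the windows, let $A_\sigma(x,y)$ be the vector of left-hand sides of (2). This map is linear. Every pair in its kernel has equal signatures, and so lies in a single orbit.

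Let $(x',y')$ be the point of $\ker A_\sigma$ nearest to $(x,y)$. A linear map is bounded below on the orthogonal complement of its kernel. Hence
$$\operatorname{dist}(x,y)\le\|x-x'\|+\|y-y'\|\le C_\sigma\|A_\sigma(x,y)\|$$
for a constant $C_\sigma>0$. For each $(x,y)$, some $\sigma$ satisfies $\|A_\sigma(x,y)\|=\|\widehat S(x)-\widehat S(y)\|$. So we may take $a=1/\max_\sigma C_\sigma$.

Sorting is $1$-Lipschitz, so for full windows
$$\|S(x)-S(y)\|^2\le N\sum_k\|t_k\|^2\,\|x-y\|^2.$$
By invariance, we may replace $y$ by the point of its orbit nearest to $x$. ∎
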